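\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Cb}{\overline{C}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sG}{\mathcal{G}}

\begin{document}
\title{Offloading With One Transmitter at a Time: The Worst-Case Unicast Cut-Set-to-Capacity Ratio Is $\Theta(N/\log^2N)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the limits of offloading from a base station (BS) to $N$ cooperating users when the links are Gaussian, the gains are fixed and known, and one node transmits at a time on a preset schedule. Relays may process their signals in any way. The usual benchmark for such a network is the cut-set bound, and we determine how far it can lie above the capacity. With one destination, the worst-case ratio over all gains and powers is $\Theta(N/\log^2N)$. If every route has at most $H$ hops, where $2\le H\le\ln N$, it is $\Theta(N^{1-1/H}/H^2)$. The upper bounds are attained, for long packets, by a hybrid analog and digital forwarding algorithm. The lower bounds come from a converse for a family of low-SNR networks that holds at every deadline, even with feedback from the destination. The ratio $\Omega(N/\log^2N)$ persists when all users request the packet and the gains are reciprocal, with unequal powers. For any set of destinations the ratio is at most $N$.
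\end{abstract}

\section{Introduction}
Device-to-device relaying frees a base station (BS) by letting users finish the delivery of a packet. In the model of Ewaisha and Tepedelenlio\u{g}lu \cite{ET}, the gains are known in each slot, nodes transmit one at a time, and one user that has decoded the packet rebroadcasts it before the deadline. They optimize the schedule within this architecture. Behind their work lies the question of what the same channel could deliver with any number of relays and any processing. The standard tool for this question is the cut-set bound \cite{CE,KSA}.

For Gaussian networks, the authors of \cite{ADT} showed that the cut-set bound is accurate within an additive gap linear in the number of nodes, and within a factor that depends on the node degrees. The factor is what matters when links are weak. For symmetric diamond networks with simultaneous transmissions, both gaps are constants \cite{ND}, and that paper asks whether approximations independent of the network size exist in general. The additive gap to the cut-set bound can indeed be linear \cite{CO,WO}; additive accuracy is also the subject of \cite{Unc}. Converses stronger than the cut-set bound are known for one relay \cite{WBO,LO,EGN} and for two \cite{WOPS,GLL}. With many relays, sharper results are available if the relays do not know the codebook \cite{SSSK}. We know of no published result showing that the cut-set bound of a single-source Gaussian network can exceed its capacity by an unbounded factor.

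We show that, with one transmitter at a time, this factor can be nearly linear in the number of users $N$. Our contributions are the following:
\begin{itemize}
\item An algorithm that, for one destination and long packets, achieves a fraction $\Omega(\log^2N/N)$ of the cut-set bound in every network and at every SNR. If routes have at most $H$ hops, $2\le H\le\ln N$, the fraction is $\Omega(H^2/N^{1-1/H})$.
\item A converse, valid for arbitrary relay functions, showing that neither fraction can be improved by more than a constant factor. Its networks operate at low SNR. It also covers a reciprocal network, with unequal powers, in which every user requests the packet as in \cite{ET}.
\end{itemize}
Reverse hypercontractivity was introduced to relay converses by Liu and \"Ozg\"ur \cite{LO}. Our converse uses it in a dimension-free form that can be iterated over many layers of relays. The algorithm builds on bursty and multihop amplify-and-forward \cite{EMZ,ND,MGM} and on the use of polymatroidal flows in wireless networks \cite{KRV}. Its new ingredient is the choice of combining weights.

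\section{System Model}
The nodes are the BS, with index $0$, and the users $1,\dots,N$, where $N\ge2$. Node $i$ has power $P_i$, and the power gain from $i$ to $j$ is $\gamma_{ij}\ge0$. The gains are constant during a slot and known to all nodes. We write $s_{ij}\triangleq P_i\gamma_{ij}$ and $R(s)\triangleq\frac12\ln(1+s)$. Information is measured in nats. All constants, including those in $O(\cdot)$, are absolute.

\subsection{Packet Arrival Model}
At the start of a slot the BS holds a uniformly distributed packet $M$ of $L$ nats. A nonempty set $\sD$ of users, the destinations, requests it. The deadline is the end of the slot, which has $n$ real channel uses.

\subsection{Packet Service Model}
A schedule, fixed before the packet is seen, assigns each channel use to one node. When node $i$ sends the symbol $X$, every node $j\ne i$ receives $\sqrt{s_{ij}}X+Z$. The noises are independent $\mathcal N(0,1)$ variables. The expected sum of $X^2$ over the uses of a node is at most the number of those uses.

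A user's symbol may be any function of what it received earlier. The symbols of the BS may also depend on $M$. In particular, relays know the codebook and need not decode.

\section{Problem Formulation}
\subsection{Constraints}
The capacity $C$ is the supremum of the rates $L/n$ at which all destinations can decode with error probability tending to zero as $n\to\infty$. If node $i$ holds a share $t_i$ of the slot, every achievable rate satisfies the cut-set constraints \cite{KSA,EK}
\begin{equation}
\frac Ln\le\sum_{i\in\sA}t_iR\Big(\sum_{j\notin\sA}s_{ij}\Big)\qquad\text{whenever }0\in\sA\text{ and }\sD\not\subseteq\sA.
\label{cut}
\end{equation}
The cut-set bound $\Cb$ is the largest rate satisfying \eqref{cut} for some shares with $\sum_it_i=1$. The quantity $1-t_0$ is the offloading factor of \cite{ET}.

\subsection{Objective Function}
We seek the largest value of $\Cb/C$ over networks with $\Cb>0$. Let $G(N)$ be its supremum over networks with $N$ users and one destination $d$. Let $G(N,H)$ be the supremum over those of \emph{depth} at most $H$, meaning that every simple path from $0$ to $d$ over links with $s_{ij}>0$ has at most $H$ links.

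For every network and every $\sD$,
\begin{equation}
\Cb/C\le N.
\label{trivial}
\end{equation}
To see this, give each link from a node $i$ to a user $j$ its own share $t_i/N$. This creates a wired network with capacities $t_iR(s_{ij})/N$. Since $R$ is subadditive, its relevant cuts have value at least $\Cb/N$, and network coding achieves this rate \cite{ACLY}.

\section{Proposed Solution}
\subsection{Approach}
Let $\sD=\{d\}$. We proceed in three steps. First we turn the cut-set bound into a flow. Next we let each node convey an unbiased estimate of a real number to all its neighbors, with an accuracy set by the flow. Finally we combine these estimates so that $d$ obtains an accurate estimate of each symbol of the BS's codeword. Section~\ref{opt} shows that the resulting guarantee is the best possible.

\begin{lma}
\label{flow}
There are numbers $\tau_i\ge0$ with $\sum_i\tau_i=2/\Cb$ and an acyclic unit flow $(f_{ij})$ from $0$ to $d$ such that
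\begin{equation}
\sum_{j\in\sA}f_{ij}\le\tau_iR\Big(\sum_{j\in\sA}s_{ij}\Big)\qquad\text{for all $i$ and all sets }\sA\not\ni i,
\label{poly}
\end{equation}
and $\tau_iR(s_{ij})\ge N^{-2}$ whenever $f_{ij}>0$.
\end{lma}
\begin{proof}
Take optimal shares and put $\tau_i=2t_i/\Cb$, so that every cut has value at least $2$. Delete the links with $\tau_iR(s_{ij})<N^{-2}$. At most $N^2$ links enter users, so by subadditivity every cut keeps value at least $1$.

We use the polymatroidal max-flow min-cut theorem \cite{LM}: if the flow on each set of links leaving node $i$ is bounded by a monotone submodular function $\varrho_i$ with $\varrho_i(\emptyset)=0$, then the maximum flow equals the minimum over cuts $\sA$ of $\sum_{i\in\sA}\varrho_i(\text{links from $i$ that leave }\sA)$. The right side of \eqref{poly} is such a function, so a unit flow exists. Removing its cycles preserves \eqref{poly}.
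\end{proof}

From now on we keep only the links and nodes that carry flow. Let $F_j\in(0,1]$ be the flow through node $j$, so $F_0=F_d=1$. The nodes other than $0$ and $d$ are the \emph{relays}.

\subsection{Applying the Flow}
Fix a parameter $\lambda\ge1$ and put $u_{ij}\triangleq\lambda f_{ij}$. A link is \emph{heavy} if $u_{ij}>\rho^*\triangleq1+2\ln(\lambda N)$, and \emph{light} otherwise.

Nodes will process long blocks of i.i.d.\ real numbers, which we call values, using shared randomness. We describe the processing of one value. Costs are per value, and a stated delivery succeeds for the whole block with probability tending to one.

\begin{lma}
\label{pipe}
Suppose $\E x^2\le1/\kappa$. A description of $\rho$ nats per value yields an estimate $x+\eta$, where $\eta$ has mean zero given $x$ and all earlier variables, and
\[
\kappa\E\eta^2\le\begin{cases}e^{-\rho},&\rho\ge1,\\(1+1/e)/\rho,&0<\rho<1.\end{cases}
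\]
In both cases $\kappa\E\eta^2\le3e^{-\rho/2}/\rho$.
\end{lma}
\begin{proof}
For $\rho\ge1$, use a uniform quantizer with subtractive dither and step $\delta$, where $\delta^2/12=e^{-\rho}/\kappa$. The error $\eta$ is uniform on $[-\delta/2,\delta/2]$ and independent of the input, and the entropy of the index given the dither is $h(x+\eta)-\ln\delta$ \cite{ZF}. This is at most $\frac12\ln\big(\frac{\pi e}6(1+e^\rho)\big)<\rho$, so the indices can be compressed losslessly to rate $\rho$.

For $\rho<1$, draw a shared $B\sim\mathrm{Bernoulli}(\rho)$. If $B=1$, describe $x$ with one nat as above, with error $\eta'$. The estimate is $B(x+\eta')/\rho$.
\end{proof}

\begin{lma}
\label{node}
There are numbers $\nu_{ij}$, depending only on the network, the flow, $(\tau_i)$ and $\lambda$, that equal $(\lambda N)^{-2}$ on heavy links and satisfy
\begin{equation}
u_{ij}\nu_{ij}\le72,\qquad\sum_ju_{ij}^2\nu_{ij}=O(1),\qquad\sum_ju_{ij}\nu_{ij}=O(\ln^2N),
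\label{nu}
\end{equation}
for which the following holds. If $\E x_i^2\le1/\kappa_i$, then with $5\lambda\tau_i$ channel uses per value node $i$ can give every out-neighbor $j$ an estimate $\hat x_{ij}=x_i+\eta_{ij}+\xi_{ij}$, where
\begin{equation}
\E\eta_{ij}^2\le\frac{\nu_{ij}}{\kappa_i},\qquad\E\xi_{ij}^2\le\frac1{u_{ij}\kappa_i}.
\label{errors}
\end{equation}
The errors $\eta_{ij}$ have mean zero given everything that precedes the transmission of $i$. The errors $\xi_{ij}$ vanish on heavy links, and they are independent with mean zero given that past and the shared randomness.
\end{lma}
\begin{proof}
Let $n_i=\lambda\tau_i$, and let $\Gamma_l=2^{2^{l-1}}$ for $l\ge1$. A light link belongs to class $0$ if $s_{ij}<2$, and to class $l\ge1$ if $\Gamma_l\le s_{ij}<\Gamma_l^2$. On class $l$ we set
\[
r_l\triangleq2^ln_i,\qquad\nu_{ij}\triangleq72e^{-r_l/48}/r_l.
\]

\emph{Heavy links.} By \eqref{poly}, $n_iR(s_{ij})>\rho^*$ on every heavy link. So $n_i$ channel uses deliver a common description of $\rho^*$ nats over all of them. Apply Lemma~\ref{pipe}.

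\emph{Classes $l\ge1$.} Use $n_i$ channel uses of superposition coding \cite{EK}, with power $\Gamma_l^{-1/2}-\Gamma_l^{-1}$ in level $l$. The levels above $l$ then have total power at most $\Gamma_l^{-1}$. Every receiver with $s_{ij}\ge\Gamma_l$ can decode level $l$ at any rate below
\[
\frac12\ln\frac{1+\sqrt{\Gamma_l}}2\ge\frac18\ln\Gamma_l>\frac{2^l}{24}.
\]
Apply Lemma~\ref{pipe} to level $l$ with $\rho=r_l/24$, and put $\xi_{ij}=0$.

\emph{Class $0$.} Reserve $3n_i$ channel uses. If $n_i\ge1$, send $\sqrt{\kappa_i}x_i$ uncoded $\lceil n_i\rceil$ times. Each receiver averages and rescales, and $\eta_{ij}=0$. If $n_i<1$, draw a shared $B\sim\mathrm{Bernoulli}(n_i)$ and send $\sqrt{\kappa_i}x_i$ once when $B=1$. Receiver $j$ forms $(B/n_i)(x_i+Z/\sqrt{\kappa_is_{ij}})$. Here $\eta_{ij}=(B/n_i-1)x_i$, so $\kappa_i\E\eta_{ij}^2\le1/n_i\le\nu_{ij}$. In both cases $\xi_{ij}$ is the scaled receiver noise, whose variance is at most $1/(n_is_{ij}\kappa_i)\le1/(u_{ij}\kappa_i)$.

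The expected number of uses and the expected energy are at most $2n_i$ per value. The node falls silent if it is about to exceed its reservation of either. By the law of large numbers this has vanishing probability.

\emph{Proof of \eqref{nu}.} The heavy links contribute at most $1$ to each expression, because $\sum_ju_{ij}\le\lambda$. By \eqref{poly}, the numbers $u_{ij}$ on any $k$ links of class $l$ sum to at most
\[
\frac{n_i}2\ln\big(1+k2^{2^l}\big)\le r_l\ln(2k).
\]
Taking $k=1$ gives the first bound. The $k$th largest of these numbers is at most $r_l\ln(2k)/k$, so their squares sum to $O(r_l^2)$. Since $r_l$ doubles with $l$, we have $\sum_lr_le^{-r_l/48}=O(1)$, which gives the second bound. Class $l$ contributes at most $72\ln(2N)e^{-r_l/48}$ to the third sum. Every nonempty class has $r_l\ge n_iR(s_{ij})\ge N^{-2}$, so these exponentials sum to $O(\ln N)$.
\end{proof}

\subsection{``\emph{Flow-Weighted-Forwarding}'' Algorithm}
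Fix a second parameter $A\ge1$. For each relay $j$ define
\begin{equation}
a_j\triangleq\frac1{\lambda F_j},\qquad\beta_j\triangleq\frac1{F_j}\Big(\sum_if_{ij}^2\nu_{ij}\Big)^{1/2},\qquad\alpha_j\triangleq\max\big\{A,\,(1+\beta_j)^2+73a_j\big\},
\label{alpha}
\end{equation}
and let $\alpha_d\triangleq1$. Put $\kappa_0\triangleq1$ and, in topological order,
\begin{equation}
\kappa_j\triangleq\frac1{\alpha_j}\sum_i\frac{f_{ij}}{F_j}\kappa_i,\qquad w_{ij}\triangleq\frac{f_{ij}\kappa_i}{F_j\alpha_j\kappa_j}.
\label{weights}
\end{equation}
Thus $0<\kappa_j\le1$ and $\sum_iw_{ij}=1$. The weights follow the flow but discount neighbors whose values are mostly noise.

\begin{algorithm}
\caption{Flow-Weighted-Forwarding}
\begin{algorithmic}[1]
\STATE Compute the flow of Lemma~\ref{flow} and the weights \eqref{weights}.
\STATE The BS encodes the packet with an i.i.d.\ $\mathcal N(0,1)$ codebook. Its values $x_0$ are the codeword symbols.
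\FOR{each node $j$, in a topological order of the flow}
\STATE If $j\ne0$, form $x_j=\sum_iw_{ij}\hat x_{ij}$.
\STATE If $j\ne d$, transmit the block of values $x_j$ as in Lemma~\ref{node}.
\ENDFOR
\STATE The destination decodes from its block of values $x_d$.
\end{algorithmic}
\end{algorithm}

The next lemma shows that every use of Lemma~\ref{node} is legitimate.

\begin{lma}
\label{power}
For every $j\ne d$ we have $\E x_j^2\le1/\kappa_j$. Moreover, for a constant $c_1\ge1$,
\begin{equation}
\ln\frac1{\kappa_d}\le\sum_{\text{relays }j}F_j\ln\alpha_j,\qquad\sum_{\text{relays }j}F_j(\alpha_j-A)\le\frac{c_1N}\lambda.
\label{budget}
\end{equation}
\end{lma}
\begin{proof}
The first claim holds at the BS. Let $j$ be a relay, and assume it for the earlier nodes. Put
\[
p_i=\frac{f_{ij}}{F_j},\qquad\chi=\frac1{\alpha_j\kappa_j},\qquad z_i=\chi\kappa_i,\qquad\mu=\sum_ip_i\sqrt{z_i},\qquad\epsilon_i=p_i\nu_{ij}.
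\]
Then $w_{ij}=p_iz_i$ and $\sum_ip_i=\sum_ip_iz_i=1$, so $\sum_ip_i(\sqrt{z_i}-\mu)^2=1-\mu^2$. Also $\sum_ip_i\epsilon_i=\beta_j^2$, and $\epsilon_i\le72a_j$ by \eqref{nu}.

Let $\|\cdot\|_2$ denote the root mean square. The triangle inequality gives $\|\sum_iw_{ij}x_i\|_2\le\mu\sqrt\chi$. The errors $\eta_{ij}$ of distinct transmitters are orthogonal. Writing $\sqrt{z_i}=\mu+(\sqrt{z_i}-\mu)$ and using Minkowski's inequality, we get
\[
\Big\|\sum_iw_{ij}\eta_{ij}\Big\|_2\le\sqrt\chi\Big(\sum_ip_i\epsilon_iz_i\Big)^{1/2}\le\sqrt\chi\Big(\mu\beta_j+\sqrt{72a_j(1-\mu^2)}\Big).
\]
These two sums may be correlated, so we add their norms. By the Cauchy--Schwarz inequality, the square of the total is at most $\chi\big((1+\beta_j)^2+72a_j\big)$. The remaining term $\sum_iw_{ij}\xi_{ij}$ is orthogonal to both sums, and its second moment is at most $\chi a_j$. Hence $\E x_j^2\le\chi\alpha_j=1/\kappa_j$.

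By concavity, $F_j\ln\kappa_j\ge\sum_if_{ij}\ln\kappa_i-F_j\ln\alpha_j$. Summing over $j\ne0$ and using flow conservation gives the first part of \eqref{budget}. For the second part, $\beta_j^2\le72a_j$ implies $\alpha_j-A\le2\beta_j+145a_j$. Now $\sum_jF_ja_j\le N/\lambda$, and by \eqref{nu},
\[
\sum_jF_j\beta_j\le\Big(N\sum_{i,j}f_{ij}^2\nu_{ij}\Big)^{1/2}=O(N/\lambda).\qedhere
\]
\end{proof}

Consider a random walk that starts at $d$ and moves from $j$ to $i$ with probability $w_{ij}$, until it reaches the BS. Let $\pi_i$ be the probability that it visits $i$, and $\pi_{ij}$ the probability that it crosses the link $(i,j)$. Let $\ell$ be the expected number of light links that it crosses.

\begin{lma}
\label{mse}
We have $\pi_{ij}\le f_{ij}\kappa_i/(\alpha_j\kappa_d)$ and, for a constant $c_2$,
\begin{equation}
\E(x_d-x_0)^2\le\frac{c_2(1+\ell)}{\lambda\kappa_d}\Big(1+\frac{\ln^2N}A\Big).
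\label{msebound}
\end{equation}
\end{lma}
\begin{proof}
The bound $\pi_j\le F_j\kappa_j/\kappa_d$ holds at $j=d$. Whenever it holds at $j$, the identity $\pi_{ij}=\pi_jw_{ij}$ gives the stated bound on $\pi_{ij}$. Summing over the out-neighbors of $i$ gives the bound on $\pi_i$. Both bounds thus follow by reverse induction.

Unrolling the algorithm gives
\[
x_d-x_0=\sum_{i,j}\pi_{ij}(\eta_{ij}+\xi_{ij}).
\]
All these errors are orthogonal, except for errors $\eta_{ij}$ with the same transmitter. By \eqref{errors}, each $\xi_{ij}$ contributes at most $\pi_{ij}/(\lambda\kappa_d)$, for a total of at most $\ell/(\lambda\kappa_d)$.

For a fixed $i$, split $\sum_j\pi_{ij}\eta_{ij}$ into its heavy and light parts, at the cost of a factor $2$. The heavy part has second moment at most $\pi_i^2(\lambda N)^{-2}/\kappa_i\le(\lambda N)^{-2}/\kappa_d$. By the Cauchy--Schwarz inequality, the light part has second moment at most
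\[
\Big(\sum_{j\text{ light}}\pi_{ij}\Big)\sum_j\frac{\pi_{ij}\nu_{ij}}{\kappa_i}\le\Big(\sum_{j\text{ light}}\pi_{ij}\Big)\frac1{\lambda\kappa_d}\sum_j\frac{u_{ij}\nu_{ij}}{\alpha_j}.
\]
The last sum is at most $72+O(\ln^2N)/A$, by \eqref{nu} and because $\alpha_j\ge A$ for $j\ne d$. Summing over $i$ proves \eqref{msebound}.
\end{proof}

\begin{thm}
\label{ach}
Every network with one destination satisfies $\Cb/C=O(N/\ln^2N)$. If its depth is at most $H$, where $2\le H\le\ln N$, then $\Cb/C=O(N^{1-1/H}/H^2)$.
\end{thm}
\begin{proof}
Averaged over the codebook, the values $x_0$ are i.i.d. So, outside an event of vanishing probability, the algorithm realizes a memoryless channel from $x_0$ to $x_d$. It spends $5\lambda\sum_i\tau_i=10\lambda/\Cb$ channel uses per value. Random coding achieves any rate per value below $I(x_0;x_d)\ge-\frac12\ln\E(x_d-x_0)^2$. The power constraints hold for every outcome, so we may fix a good codebook and good values of the shared randomness. Therefore
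\begin{equation}
C\ge\frac{\Cb}{20\lambda}\ln\frac1{\E(x_d-x_0)^2}.
\label{rate}
\end{equation}

\emph{Arbitrary depth.} Take $A=1$ and $\lambda=8c_1N/\ln N$. Then \eqref{budget} gives $\kappa_d\ge N^{-1/8}$. Number the nodes in topological order, and call the difference between the numbers of its ends the span of a link. The spans along a path sum to at most $N$. So the links of span above $\sqrt\lambda$ carry total flow at most $N/\sqrt\lambda$. There are at most $N\sqrt\lambda$ other links, and each light one carries at most $\rho^*/\lambda$. By Lemma~\ref{mse},
\[
\ell\le\frac{(1+\rho^*)N}{\kappa_d\sqrt\lambda}\le N^{5/8+o(1)},\qquad\E(x_d-x_0)^2\le N^{-1/4+o(1)}.
\]
Now \eqref{rate} proves the claim for large $N$, and \eqref{trivial} covers the remaining $N$.

\emph{Depth at most $H$.} Let $b=N^{1/H}\ge e$. Take $A=b/e$ and $\lambda=c_3b^{H-1}/H$, with a constant $c_3\ge20c_1$. The flow decomposes into paths with at most $H-1$ relays each, so $\sum_{\text{relays}}F_j\le H-1$. Add a dummy term with $\alpha=A$ to make this total exactly $H-1$. Concavity and \eqref{budget} then give
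\[
\frac1{\kappa_d}\le\Big(A+\frac{c_1N}{\lambda(H-1)}\Big)^{H-1}\le\Big(\frac be+\frac b{10}\Big)^{H-1}\le\Big(\frac b2\Big)^{H-1}.
\]
We have $\ell\le H$. Also $b\,2^{H/2}\ge\exp\sqrt{2\ln2\cdot\ln N}$, so $\ln^2N/A=O(2^{H/2})$. Hence \eqref{msebound} is $O(H^22^{-H/2}/c_3)$, which is at most $2^{-H/4}$ once $c_3$ is large enough. By \eqref{rate}, $\Cb/C=O(\lambda/H)$.
\end{proof}

\subsection{Optimality of the Proposed Algorithm}
\label{opt}
Fix $2\le H\le\ln N$. Put $J=H-1$ and $m=\lfloor(N-1)/J\rfloor$, so that $m\ge N/(2H)$. The BS forms layer $0$. Layers $1,\dots,J$ have $m$ users each. One more user is $d$, and any remaining users are spare.

In \emph{network I}, the only destination is $d$. For $0\le l<J$, every link from layer $l$ to layer $l+1$ has SNR $\sigma$. Every link from layer $J$ to $d$ has SNR $m\sigma$. There are no other links, so the depth is $H$.

In \emph{network II}, all users are destinations and $\gamma_{ij}=\gamma_{ji}$. Layer $l$ has power $P^{(l)}=(2N)^{-l}$, user $d$ has power $2N$, and the spare users have power $1$. The gain is $\sigma/P^{(l)}$ between layers $l$ and $l+1$, it is $m\sigma/P^{(J)}$ between layer $J$ and $d$, and it is $m\sigma/(2N)$ between $d$ and each remaining user. All other gains are zero. This network contains the links of network I, and $d$ reaches every user with SNR at least $m\sigma$.

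In both networks, $\sigma>0$ is small enough that $\sum_js_{ij}\le1$ for all $i$.

\begin{thm}
\label{conv}
In either network, if a code with $n$ channel uses delivers $L$ nats to $d$ with probability $q$, then
\begin{equation}
qL\le5\sigma N^{1/H}n+\ln2.
\label{finite}
\end{equation}
This holds even if all nodes get noiseless causal feedback of the signal received by $d$. On the other hand, $\Cb\ge m\sigma/(4(H+1))$. Consequently
\[
\frac\Cb C\ge\frac{N^{1-1/H}}{60H^2}.
\]
\end{thm}

The proof compares the true network with an auxiliary one, in which all the nodes of layer $l+1$ listen to a single noisy copy of layer $l$'s signal. The precision of that copy grows geometrically with $l$. The following lemma bounds the cost of this replacement in one layer.

We write $\sG$ for the standard Gaussian law and $\varphi$ for its density, in any dimension. The letters $W,W',Z'$ denote independent standard Gaussian vectors. We use the Gibbs inequality
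\begin{equation}
\ln\E_Q\phi\ge\E_P\ln\phi-D(P\|Q).
\label{gibbs}
\end{equation}
We also use Borell's reverse hypercontractive inequality \cite{Bor}, in the following form: for bounded measurable $\phi>0$, $K>1$ and $p=1-1/K$,
\[
\E_W\ln\E_{Z'}\phi\big(W/\sqrt K+\sqrt p\,Z'\big)\ge\frac1p\ln\E_\sG\phi^p.
\]
Together they give, for every law $P$,
\begin{equation}
\E_W\ln\E_{Z'}\phi\big(W/\sqrt K+\sqrt p\,Z'\big)\ge\E_P\ln\phi-\Big(1+\frac1{K-1}\Big)D(P\|\sG).
\label{rhc}
\end{equation}

\begin{lma}
\label{layer}
Let $K>1$, $K'>0$ and $p=1-1/K$. Let $\Phi_1,\dots,\Phi_m$ be measurable maps from $\mathbb R^k$ to Euclidean spaces, and let $g,\psi_1,\dots,\psi_m$ be measurable with values in $(0,1]$. Write $\psi(S)=\prod_j\psi_j(S_j)$, and define
\[
\tilde g(v)\triangleq\E\Big[\psi(\tilde S)\,g\big(\tilde S+W'/\sqrt{K'}\big)\Big],\qquad\tilde S=\big(\Phi_j(v+\sqrt p\,Z'_j)\big)_{j=1}^m.
\]
Fix $s\in\mathbb R^k$. Let $Z=(Z_1,\dots,Z_m)$ have any joint law, with divergence $D<\infty$ from $\sG$. Suppose that $S=(\Phi_j(s+Z_j))_{j=1}^m$ has a finite second moment. Then
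\[
\E\ln\tilde g\big(s+W/\sqrt K\big)\ge\E\ln g\big(S+W'/\sqrt{K'}\big)+\E\ln\psi(S)-D-\frac{D+K'\E\|S\|^2/2}{K-1}.
\]
\end{lma}
\begin{proof}
Let $U=(U_1,\dots,U_m)=S+W'/\sqrt{K'}$. Let $\phi_j(u,z)$ be the density of $U_j$ at $u$ given $Z_j=z$, multiplied by $\psi_j(\Phi_j(s+z))$. Put $Q_j(u|w)=\E\phi_j(u,w/\sqrt K+\sqrt p\,Z')$. Then
\[
\tilde g\big(s+w/\sqrt K\big)=\int g(u)\prod_jQ_j(u_j|w)\,du.
\]
Jensen's inequality under the law of $U$ gives, for every $w$,
\begin{equation}
\ln\tilde g\big(s+w/\sqrt K\big)\ge\E\ln g(U)+h(U)+\sum_j\E\ln Q_j(U_j|w).
\label{jensen}
\end{equation}
The entropy is finite and the integrands are bounded above. So we may average over $w=W$, independently of $U$, in either order.

Let $D_j$ be the divergence of the law of $Z_j$ from $\sG$, and let $I_j=I(Z_j;U_j)$. For each $u$, apply \eqref{rhc} to $\phi_j(u,\cdot)$, with $P$ the law of $Z_j$ given $U_j=u$. The divergence in \eqref{rhc} averages to $D_j+I_j$. Since $h(U_j|Z_j)+I_j=h(U_j)$, we obtain
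\[
\E\ln Q_j(U_j|W)\ge\E\ln\psi_j(S_j)-h(U_j)-D_j-\frac{D_j+I_j}{K-1}.
\]
The $U_j$ arise from the $Z_j$ through independent channels. Data processing, applied to the divergence between a joint law and the product of its marginals, gives
\[
\sum_jh(U_j)-h(U)\le D-\sum_jD_j.
\]
In particular $\sum_jD_j\le D$. Finally, $\sum_jI_j\le K'\E\|S\|^2/2$ by the Gaussian capacity bound. Substituting these bounds into \eqref{jensen} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{conv}]
\emph{Step 1: The cut-set bound.} Give a share $1/(H+1)$ to the BS, to $d$, and to each of the layers $1,\dots,J$, divided equally within a layer. Since $R(s)\ge s/4$ on $[0,1]$, the value of a cut is at least a quarter of the sum of $t_is_{ij}$ over its links. With capacities $t_is_{ij}$, the links of network I carry a flow of $m\sigma/(H+1)$ from $0$ to $d$, spread uniformly over each hop. This handles the cuts that exclude $d$. In network II, a cut that includes $d$ and excludes some user contains a link from $d$ with at least the same capacity. Hence $\Cb\ge m\sigma/(4(H+1))$.

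\emph{Step 2: A public transcript.} Fix a code. Let $S_l\in\mathbb R^{T_l}$ be $\sqrt\sigma$ times the vector of all symbols sent by layer $l$. Node $j$ of layer $l\ge1$ receives $S_{l-1}+Z_{l,j}$ from the previous layer. Write $Z_l=(Z_{l,j})_{j=1}^m$.

Apart from layer $l+1$, the only possible listeners of layer $l\ge1$ are layer $l-1$ and $d$. An orthogonal transformation, applied symbol by symbol, turns their observations into
\[
Y_l=\sqrt{\zeta_l}\,S_l+\text{standard Gaussian noise}
\]
and independent pure noise. The definitions of the networks give $\zeta_l\le1$ for $l<J$, and $\zeta_J\le m+1\le N$. We reveal each symbol of $Y=(Y_1,\dots,Y_J)$ to all nodes as soon as it occurs.

Let $\Omega$ collect all randomness other than $M$, the $Z_l$, and the noise in $Y$. We reveal it to all nodes in advance. Then everything that $d$ and the spare users receive or send is a causal function of $(Y,\Omega)$. In particular, feedback from $d$ is included. Put $E_l=\E\|S_l\|^2$, $E=\sum_{l=0}^JE_l$ and $b=N^{1/H}\ge e$. We will show, with $\Omega$ fixed and all expectations conditioned on it, that
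\begin{equation}
I(M;Y)\le5bE.
\label{goal}
\end{equation}
The average of $E$ over $\Omega$ is at most $\sigma n$, so \eqref{finite} then follows from Fano's inequality.

With $\Omega$ fixed, $S_0$ is a function of $(M,Y)$. The part of $S_l$ sent by node $j$ has the form $\Phi_{l,j}(S_{l-1}+Z_{l,j};Y)$. All these maps are strictly causal. Given $M$, the joint density of $(Z_1,\dots,Z_J,Y)$ is therefore
\[
\prod_{l=1}^J\varphi(z_l)\,\varphi\big(y_l-\sqrt{\zeta_l}\,S_l\big).
\]
Let $e_l=\frac{T_l}2\ln(2\pi e)$. Let $D_l$ be the expected divergence from $\sG$ of the law of $Z_l$ given $(M,Y,Z_1,\dots,Z_{l-1})$. The chain rule applied to this density gives
\begin{equation}
h(Y|M)=\sum_{l=1}^J(e_l+D_l).
\label{chain}
\end{equation}
Each $D_l$ is finite, because $Y$ has a finite second moment.

\emph{Step 3: The auxiliary network.} Let $K_l=b^{l+1}$ for $0\le l\le J$. Then $K_J=N$, and $\zeta_l\le K_l$ for all $l\ge1$. For a fixed transcript $y$, define $g_J\equiv1$ and, for $l=J,\dots,1$,
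\begin{align*}
g_{l-1}(v;y)&\triangleq\E\Big[\varphi\big(y_l-\sqrt{\zeta_l}\,\tilde S_l\big)\,g_l\big(\tilde S_l+W'/\sqrt{K_l};y\big)\Big],\\
\tilde S_l&=\Big(\Phi_{l,j}\big(v+\sqrt{1-1/K_{l-1}}\,Z'_j;y\big)\Big)_{j=1}^m.
\end{align*}
These functions take values in $(0,1]$. With $W$ independent of the true network, put
\[
\Lambda_l\triangleq\E\ln g_l\big(S_l+W/\sqrt{K_l};Y\big),\qquad\Delta_l\triangleq-\Lambda_l-\sum_{k>l}(e_k+D_k).
\]
Thus $\Delta_J=0$.

Conditioning on $(M,Y,Z_1,\dots,Z_{l-1})$ fixes $S_{l-1}$ and all the functions above. Apply Lemma~\ref{layer} with $s=S_{l-1}$, $K=K_{l-1}$, $K'=K_l$, $\psi(S)=\varphi(Y_l-\sqrt{\zeta_l}S)$, and the conditional law of $Z_l$. Averaging, and using $\E\ln\varphi(Y_l-\sqrt{\zeta_l}S_l)=-e_l$, gives
\begin{equation}
\Delta_{l-1}\le\Delta_l+\frac{D_l+K_lE_l/2}{K_{l-1}-1}.
\label{step}
\end{equation}
By downward induction, every $\Lambda_l$ is finite.

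\emph{Step 4: Bounding what the transcript reveals.} For $0\le l\le J$, let
\[
\omega_l(y)\triangleq\prod_{k=1}^l\varphi(y_k)\cdot\E g_l\big(W/\sqrt{K_l};y\big).
\]
This is a probability density in $y$. Indeed, unroll the definition of $g_l$ and fix all the auxiliary noises. The result is a product of unit-variance Gaussian densities, one for each coordinate of $y$, whose means depend only on coordinates that occur earlier. Integrating in reverse time order gives $1$.

Applying \eqref{gibbs} to a shifted Gaussian law gives, for all $s$ and $y$,
\[
\ln\E g_l\big(W/\sqrt{K_l};y\big)\ge\E\ln g_l\big(s+W/\sqrt{K_l};y\big)-K_l\|s\|^2/2.
\]
Each noise sample is independent of the symbol to which it is added, so $-\E\ln\varphi(Y_k)=e_k+\zeta_kE_k/2$. Taking $(s,y)=(S_l,Y)$, we find
\[
h(Y)\le-\E\ln\omega_l(Y)\le\sum_{k=1}^l\Big(e_k+\frac{\zeta_kE_k}2\Big)-\Lambda_l+\frac{K_lE_l}2.
\]
Subtracting \eqref{chain} yields
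\begin{equation}
I(M;Y)+\sum_{k=1}^lD_k\le\Delta_l+\frac{K_lE_l}2+\sum_{k=1}^l\frac{\zeta_kE_k}2.
\label{reveal}
\end{equation}

\emph{Step 5: Solving the recursion.} For $l\ge1$, \eqref{reveal} gives $D_l\le\Delta_l+K_lE_l+E/2$. Substituting this into \eqref{step} and using $K_l=bK_{l-1}=b^{l+1}$, we get
\[
\Delta_{l-1}+\frac E2\le\frac{\Delta_l+E/2+\frac32bE_l}{1-b^{-l}}.
\]
Since $\prod_{l\ge1}(1-b^{-l})\ge1-\frac1{e-1}>\frac13$, it follows that $\Delta_0\le E+\frac92b(E-E_0)$. Now \eqref{reveal} with $l=0$ gives
\[
I(M;Y)\le\Delta_0+\frac{bE_0}2\le\Big(1+\frac92b\Big)E\le5bE.
\]
This proves \eqref{goal} and hence \eqref{finite}. Therefore $C\le5\sigma b$. The bound on $\Cb/C$ follows from Step 1, $m\ge N/(2H)$ and $H+1\le3H/2$.
\end{proof}

\begin{cor}
\label{main}
Uniformly for $2\le H\le\ln N$,
\[
G(N,H)=\Theta\Big(\frac{N^{1-1/H}}{H^2}\Big),\qquad\text{and}\qquad G(N)=\Theta\Big(\frac N{\ln^2N}\Big).
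\]
If all users are destinations, the supremum of $\Cb/C$ is between $\Omega(N/\ln^2N)$ and $N$. This remains true for reciprocal gains with arbitrary powers.
\end{cor}
\begin{proof}
Combine Theorems~\ref{ach} and~\ref{conv} with \eqref{trivial}. For unrestricted depth, take $H=\lfloor\ln N\rfloor$, for which $N^{1/H}\le e^2$.
\end{proof}

\section{Consequences for Offloading}
The cut-set constraints can predict almost complete offloading for a stream that cannot be delivered at all. Fix a required delivery ratio $q$, and take network II with $H=\lfloor\ln N\rfloor$ in every slot. Let the stream have rate $L/n=10\sigma N^{1/H}/q$, with $L>(2\ln2)/q$. Scaling down the shares of Step 1 satisfies \eqref{cut} using only a fraction $O(\ln^2N/(qN))$ of the slot. The predicted offloading factor is $1-O(\ln N/(qN))$. Yet \eqref{finite} limits the delivery probability of user $d$ to $q/2+(\ln2)/L<q$, however the slot is used.

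The results also measure what is lost when relays must decode. By Theorems~\ref{ach} and~\ref{conv}, the capacity of network I is $\Theta(\sigma N^{1/H})$. If a relay may transmit only after decoding the packet, the first hop limits the rate to $\sigma/2$. So with two hops and many weak helpers, forwarding without decoding gains a factor of order $\sqrt N$, while the cut-set bound suggests a factor of order $N$.

\section{Conclusions}
For Gaussian networks with one transmitter at a time and one destination, we determined the worst-case ratio between the cut-set bound and the capacity up to an absolute constant, for each depth $2\le H\le\ln N$ and for unrestricted depth. The algorithm needs long packets, and its constants are large. The converse holds at every deadline, and its networks have low SNR.

Two questions remain. With many destinations, we leave a gap between $N/\ln^2N$ and $N$. Also, our reciprocal network uses very unequal powers, and we do not know the worst-case ratio when reciprocal nodes all have the same power.

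\end{document}
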